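# When can an omnibus sensitivity analysis dispense with the dropout model?

Claude

*Autonomous unpublished manuscript*

## Abstract

An omnibus sensitivity analysis of an externally controlled trial applies two models in sequence. One imputes the outcomes of external controls who dropped out, and the other transports the completed outcome law to the trial. When the completers' outcome law and the participation propensity are known, either analysis alone can be carried out at the root-$n$ rate without modeling the dropout propensity. We ask which pairs of models keep this property when combined. For bounded outcomes, we consider every continuous transport model, and every continuous dropout model that does not enlarge the support and shifts the mean of each nondegenerate law. The joint estimand is uniformly consistently estimable at all outcome laws if and only if the transported mean is linear in the outcome law. This excludes every nontrivial model of selection into the trial, and our lower bound has a sharp constant. Next, let external controls come in groups of $k$ with a common dropout rate, and let the dropout model be an exponential tilt or the transport model be analytic. Then the estimable analyses are exactly those whose transported mean is the expectation of a function of $k$ outcomes. For the tilting model of Gao, Zhang and Yang, we find the limiting minimax risk in closed form and show that their remainder bound omits a term.

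## 1 Introduction

### 1.1 Why combine sensitivity analyses

A comparison between a single-arm trial and external controls rests on two untestable assumptions about the controls. Those who dropped out must resemble those who stayed, and the controls as a whole must resemble the trial patients had they gone untreated. Both assumptions can fail in the same study.

Gao, Zhang and Yang (2025), henceforth GZY, relax them together. They tilt the completers' outcome law to obtain that of the dropouts, mix the two laws according to the dropout propensity, and tilt the mixture to reach the trial population. They derive the efficient influence function of the resulting estimand and a remainder bound for its estimator.

### 1.2 Which robustness survives the combination

One half of double robustness is that a correct outcome model protects against a wrong dropout model. This matters for external controls, whose follow-up may depend on the site or the data source in ways that are hard to model.

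Each separate analysis has this protection. If only transport is questioned, the estimand does not involve the dropout propensity. If only dropout is questioned, the estimand is affine in that propensity, so the observed dropout indicators can stand in for it. The remainder bound of GZY, which vanishes when the outcome model is exact, suggests that the joint analysis is protected as well.

It is not, and one might hope to fix this by replacing one or both tilts. We therefore ask whether *any* pair of sensitivity models can be combined without requiring a dropout model.

### 1.3 Main results

We give the analyst the whole observed-data law except the dropout propensity of the external controls. Outcomes are bounded and both models are continuous. The dropout model must not enlarge the support, and must shift the mean of every nondegenerate law.

First, protection survives only if the transported mean is linear in the outcome law (Theorem 2). Otherwise, even if the dropout propensity is known to within $\epsilon$, there is an outcome law at which the minimax risk is at least
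$$
\tfrac12\,\lambda\,\epsilon^2\,(\text{mean shift of the dropouts})^2
$$
for every sample size. Here $\lambda$ is any positive number below the strength of the transport model, defined in Section 4.1. The constant $1/2$ is sharp for every dropout model, and no differentiability is assumed.

Second, replication restores protection for an explicit class of models (Theorem 3). Suppose that groups of $k$ controls share a dropout rate, and that the dropout model is an exponential tilt or the transport model is analytic. Then protection holds exactly when the transported mean has an unbiased estimator from $k$ outcomes. These are also the transport analyses that need no outcome model when nobody drops out. In this sense informative dropout, however weak, cancels the benefit of a perfect outcome model.

Third, we compute the limiting minimax risk in the GZY model (Theorem 4). For Gaussian completers with variance $\sigma^2$ and unrestricted dropout rates, it equals
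$$
\tfrac12\,\sigma^2|\gamma_{R_0}|\,\tanh^k\!\big(\sigma^2|\gamma_S\gamma_{R_0}|/4\big),
$$
where $\gamma_{R_0}$ and $\gamma_S$ are the dropout and transport tilts. It vanishes when either tilt is zero and is positive otherwise.

Section 2 reviews earlier work. Section 3 sets up the problem and reduces it to polynomial approximation. Section 4 treats general sensitivity models, Section 5 treats exponential tilts, and Section 6 concludes. Proofs are in the Appendix.

## 2 Related Works

Sensitivity analysis for dropout by tilting is developed in Scharfstein, Rotnitzky and Robins (1999). For a single tilt, Rotnitzky, Smucler and Robins (2021) show that the mean has the mixed bias property, with one of the two nuisance functions determined by the completers' outcome law. Dahabreh et al. (2022) find, for a single transport tilt, that double robustness depends on the parametrization. Robins and Rotnitzky (2001) study when doubly robust estimating functions exist. Our negative results hold for all estimators and grant the entire outcome law, so reparametrizing that law cannot avoid them.

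Several authors combine sensitivity models, including Smith, Mathur and VanderWeele (2021), Leavitt, Bowers and Miratrix (2026) and Wang (2026). They construct bounds or tests for particular combinations. We know of no earlier classification of the combinations that remain robust to a nuisance function.

Our criterion of uniform consistency follows Robins and Ritov (1997), and is close to the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). In that framework, Jin and Syrgkanis (2025) show that squared nuisance errors are unavoidable for a broad class of functionals, under conditions that they verify for a collection of examples. Such theorems turn the curvature of a given functional into a lower bound. We show that curvature must occur whichever nontrivial selection models are combined, and we bound it sharply from below.

Several of our tools are classical. Theorem 1 applies the duality between moment matching and polynomial approximation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Corollary 1 uses the usual random-sign construction (Birgé and Massart, 1995). Functionals with unbiased estimators were studied by Halmos (1946) and Bickel and Lehmann (1969), and are polynomial along *all* mixture segments. The new point in Theorem 3 is that a single segment from each law, the one prescribed by the dropout model, already forces this.

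## 3 External controls with a known outcome law: minimax risk

Let $\mathcal Y\subset\mathbb R$ be compact with at least two points, and let $\mathcal P$ be the set of laws on $\mathcal Y$ with the weak topology. Write $\mu(G)$ and $\operatorname{var}(G)$ for the mean and variance of $G$, and $\delta_y$ for a point mass. A law is *nondegenerate* if it is not a point mass.

We observe $n$ independent and identically distributed units. A unit has covariates $X\in\mathbb R^d$ with an atomless law, and a trial indicator $S$. The participation propensity $\pi_S(X)=P(S=1\mid X)$ is bounded away from $0$ and $1$, and $q_S=\pi_S/(1-\pi_S)$.

An external unit ($S=0$) contains $k\ge1$ patients, who are independent given $X$. Each completes follow-up ($R=1$) with probability $\pi(X)$, and a completer's outcome has law $F_X$. The outcomes of dropouts are missing. The case $k=1$ is the setting of GZY, where $\pi$ is written $\pi_{R_0}$. Larger $k$ describes, for example, sites with $k$ controls each.

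**Model 1 (Omnibus sensitivity model).** A *dropout model* is a map $T:\mathcal P\to\mathcal P$, and a *transport model* is a map $m:\mathcal P\to\mathbb R$. Given $X=x$, external dropouts have outcome law $TF_x$. If all external controls together have outcome law $G_x$, then $\mathbb E\{Y(0)\mid X=x,S=1\}=m(G_x)$.

The counterfactual control mean in the trial is therefore
$$
\tau_0(\pi)=\mathbb E\big[M_{F_X}\{\pi(X)\}\mid S=1\big],\qquad M_F(\pi)=m\{\pi F+(1-\pi)TF\}. \tag{1}
$$
The two separate analyses are the cases $T=\mathrm{id}$ and $m=\mu$.

The analyst knows $T$, $m$, the law of $(X,S)$, the measurable map $x\mapsto F_x$, and the law of the trial data. Estimating the treatment effect is then the same as estimating $\tau_0$. The only unknown is the measurable function $\pi$, which takes values in
$$
J=[p-\epsilon,p+\epsilon]\subset[0,1],\qquad \epsilon>0.
$$
Positivity can be imposed by taking $J\subset(0,1)$. Define
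$$
\mathcal R_{n,k}=\inf_{\widehat\tau_0}\sup_{\pi}\mathbb E|\widehat\tau_0-\tau_0(\pi)|,\qquad
\mathcal E_k(F)=\min_{\deg Q\le k}\ \max_{u\in J}|M_F(u)-Q(u)|,
$$
where $Q$ ranges over polynomials. We call $(T,m)$ **$k$-robust** if $\mathcal R_{n,k}\to0$ for every choice of $x\mapsto F_x$.

**Theorem 1 (Minimax risk).** *If $T$ and $m$ are continuous, there is a constant $C$ such that, for every $n$,*
$$
0\le \mathcal R_{n,k}-\mathbb E\{\mathcal E_k(F_X)\mid S=1\}\le Cn^{-1/2}.
$$
*The same holds for unbounded outcomes if $x\mapsto M_{F_x}$ is measurable with relatively compact range in $C(J)$.*

Thus $(T,m)$ is $k$-robust exactly when every $M_F$ is a polynomial of degree at most $k$ on $J$. Both separate analyses are $1$-robust, with risk $O(n^{-1/2})$.

## 4 Robustness under general sensitivity models

### 4.1 Assumptions and examples

**Table 1.** (A) Assumptions and (B) notation.

| (A) Assumption | Details |
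|---|---|
| 1. Continuity | $T$ and $m$ are continuous. |
| 2. No new outcome values | $\operatorname{supp}TF\subset\operatorname{supp}F$ for all $F$. |
| 3. Informative dropout | $\mu(TF)\ne\mu(F)$ for all nondegenerate $F$. |

| (B) Quantity | Definition |
|---|---|
| Dropout shift | $B_R(F)=\mu(TF)-\mu(F)$ |
| Nonlinear transport shift | $B_S(G)=m(G)-\int m(\delta_y)\,dG(y)$ |
| Transport strength | $\Gamma(m)=\sup\lvert B_S(G)\rvert/\operatorname{var}(G)\in[0,\infty]$, over nondegenerate $G$ |

Each of the following maps satisfies the conditions on $T$. Each also gives a continuous transport model, by taking the mean of the transformed law.

- The *exponential tilt* has $dTF\propto e^{\gamma y}\,dF$, with $\gamma\ne0$.
- The *linear tilt* has $dTF=[1+\gamma\{y-\mu(F)\}]\,dF$, with $0<|\gamma|\le1/\operatorname{diam}\mathcal Y$.
- A *distortion* replaces the distribution function $F(y)$ by $\psi\{F(y)\}$, where $\psi$ is an increasing homeomorphism of $[0,1]$ with $\psi(u)<u$ on $(0,1)$.

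The distortion $\psi(u)=u^k$, $k\ge2$, is a Lehmann alternative. The distortion $\psi(u)=\max\{u/\Lambda,\,1-\Lambda(1-u)\}$, $\Lambda>1$, gives the stochastically largest law whose density ratio to $F$ lies in $[\Lambda^{-1},\Lambda]$. It is the extremal law of the marginal sensitivity model (Tan, 2006).

We have $\Gamma(m)=0$ exactly when $m$ is *linear*, that is, $m(G)=\int h\,dG$ for some $h$. Linear models describe mechanisms that alter each outcome separately, such as misclassification or an additive time trend. A *selection* model reweights patients and so has $m(\delta_y)=y$. For such a model $B_S=m-\mu$, and $\Gamma(m)>0$ unless the model never changes any mean. For $\mathcal Y=\{0,1\}$, the exponential tilt has $\Gamma(m)=e^{|\gamma|}-1$, and the marginal sensitivity model has $\Gamma(m)=\Lambda-\Lambda^{-1}$.

### 4.2 A sharp impossibility theorem

For a function $f$ on $[0,1]$, put $D_tf=f(p)-\{f(p+t)+f(p-t)\}/2$.

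**Theorem 2 (Impossibility).** *Let Assumptions 1 to 3 hold, and let $0<\lambda<\Gamma(m)$ and $p\in(0,1)$. There are a finitely supported nondegenerate law $F$ and a sign $\omega\in\{-1,1\}$ such that*
$$
\omega\,D_tM_F\ \ge\ \lambda\,t^2B_R(F)^2\qquad\text{for all }0\le t\le\min(p,1-p). \tag{2}
$$
*Consequently, if $F_x\equiv F$, then for every $n$ and every admissible $\epsilon$,*
$$
\mathcal R_{n,1}\ \ge\ \tfrac12\,\lambda\,\epsilon^2B_R(F)^2\ >\ 0. \tag{3}
$$
*For no $T$ can the constant $1/2$ be increased: if $m$ is a linear tilt, then $\mathcal E_1(F)=\frac12\Gamma(m)\epsilon^2B_R(F)^2$ for every $F$.*

The intuition is as follows. The shift $B_S$ vanishes at point masses, so unless it is identically zero it has to bend somewhere. At a maximizer of $\omega B_S-\lambda\operatorname{var}$, it bends at least as much as $\lambda\operatorname{var}$ in every direction. A topological argument shows that this maximizer is a mixture of some completers' law $F$ and its imputation $TF$, in any prescribed proportions. The dropout model therefore cannot avoid the bend.

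Since $\mathcal E_1$ is continuous, the laws at which robustness fails form an open set. When $\mathcal Y$ is an interval, they include laws with smooth positive densities.

**Remark 1 (Covariates that predict only dropout).** Let $Z$ be a fair binary covariate, independent of $S$, that does not affect the completers' law $F$. Let $\pi=p\pm\epsilon$ according to $Z$. Adjusting for $Z$ changes neither separate estimand. At the law $F$ of Theorem 2, it changes the omnibus estimand by at least $\lambda\epsilon^2B_R(F)^2$.

**Remark 2 (Assumption 3 cannot simply be omitted).** On $\{0,1,2\}$, let $T$ double the odds of the value $2$ and preserve the conditional law on $\{0,1\}$. Let the transport model tilt only that conditional law. Then $m$ is nonlinear, yet every $M_F$ is affine.

Moderate smoothness of the dropout propensity does not restore the root-$n$ rate.

**Corollary 1.** *In the setting of (3), let $X$ be uniform on $[0,1]^d$ and let $\pi_S$ be constant. Restrict $\pi-p$ further to a ball about zero in the Hölder space of order $\beta>0$. Then the minimax risk is at least $cn^{-4\beta/(4\beta+d)}$ for some $c>0$. In particular, root-$n$ estimation is impossible for $\beta<d/4$.*

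### 4.3 Classification for groups of $k$ controls

Call $m$ *analytic* if its restriction to the simplex of laws on each finite subset of $\mathcal Y$ extends real-analytically to a neighborhood of that closed simplex in its affine hull.

**Theorem 3 (Classification).** *Let Assumptions 1 to 3 hold, together with at least one of these conditions:*

1. *$k=1$;*
2. *$\mathcal Y$ has two points;*
3. *$T$ is an exponential tilt;*
4. *$m$ is analytic.*

*Then the following are equivalent.*

*(a) The pair $(T,m)$ is $k$-robust.*

*(b) There is a continuous $h$ on $\mathcal Y^k$ such that $m(G)=\int h\,dG^{\otimes k}$ for all $G$.*

*(c) In the experiment with no dropout and unknown outcome laws $G_x$, the mean $\mathbb E\{m(G_X)\mid S=1\}$ can be estimated consistently, uniformly over all measurable $x\mapsto G_x$.*

Condition (b) involves neither $T$ nor $J$. Making dropout less informative, or narrowing the range of dropout rates, does not change which analyses are robust.

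The linear tilt is $2$-robust, with $h(y_1,y_2)=(y_1+y_2)/2+\gamma(y_1-y_2)^2/2$. The Lehmann alternative $\psi(u)=u^k$ is $k$-robust, with $h=\max(y_1,\dots,y_k)$.

In contrast, exponential tilting and the marginal sensitivity model, used for transport, are not $k$-robust for any $k$ or any $T$ satisfying the assumptions. To see this, restrict to two outcome values and apply case 2. The transported mean is then a non-affine Möbius function or a function with a kink, and neither is a polynomial.

## 5 Exact risk under exponential tilting

Let $m(G)=\int ye^{sy}\,dG\big/\int e^{sy}\,dG$. For a dropout model $T$ and a law $F$, put
$$
\kappa=\frac{\int e^{sy}\,dTF}{\int e^{sy}\,dF},\qquad \Delta=m(TF)-m(F),\qquad \ell(\pi)=\pi+\kappa(1-\pi),\qquad \ell_\pm=\ell(p\pm\epsilon).
$$
The GZY model has $s=\gamma_S$, and its $T$ is the exponential tilt with parameter $r=\gamma_{R_0}$.

**Theorem 4 (Exact risk).** *For every $k\ge1$,*
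$$
\mathcal E_k(F)=\frac{|\Delta|\,\kappa\,\epsilon}{\ell_+\ell_-}\,\tanh^k\!\Big(\frac14\Big|\log\frac{\ell_+}{\ell_-}\Big|\Big). \tag{4}
$$
*In the GZY model, this is positive exactly when $rs\ne0$ and $F$ is nondegenerate. In that model, if $F_x=\mathcal N\{\mu_0(x),\sigma^2\}$ with $\mu_0$ bounded, and $J=[0,1]$, then*
$$
\lim_{n\to\infty}\mathcal R_{n,k}=\tfrac12\,\sigma^2|r|\,\tanh^k(\sigma^2|rs|/4). \tag{5}
$$

For two nonzero tilts, robustness thus fails at every nondegenerate outcome law. With $k=1$ and small tilts, (5) is approximately $\sigma^4r^2|s|/8$. The loss is therefore minor for mild departures from the primary assumptions and substantial for strong ones (Table 2).

**Table 2.** The limiting risk (5) with $\sigma=1$.

| $r=s$ | $k=1$ | $k=2$ | $k=5$ |
|---|---|---|---|
| 0.5 | 0.016 | 0.001 | <0.001 |
| 1 | 0.122 | 0.030 | <0.001 |
| 2 | 0.762 | 0.580 | 0.256 |

The same curvature appears as a bias in the GZY estimator.

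**Proposition 1.** *In the GZY model with $k=1$, let $F_x\equiv F$ and let $\pi\in(0,1)$ be constant. Compute their estimator with a deterministic constant $\widehat\pi$, bounded away from $0$ and $1$, in place of $\pi$, and with the outcome laws and all other propensities exact. Its control component satisfies*
$$
\widehat\tau_0-\tau_0=\frac{\Delta\,\kappa(\kappa-1)\,(\widehat\pi-\pi)^2}{\ell(\pi)\,\ell(\widehat\pi)^2}+O_P(n^{-1/2}). \tag{6}
$$

Every product in the remainder bound of GZY (their Theorem 4, arXiv version) contains an outcome-model error, so that bound is zero here. Yet for $rs\ne0$ and nondegenerate $F$, the consistent choice $\widehat\pi=\pi+n^{-1/8}$ gives an error of order $n^{-1/4}$. Their bound therefore needs an additional term of order $\|\widehat\pi_{R_0}-\pi_{R_0}\|^2$. Since (4) is of order $\epsilon^2$ when $k=1$, no other estimator removes this term uniformly. This does not contradict their identification formula, their influence function, or their conclusion for the case in which all nuisance estimators converge faster than $n^{-1/4}$.

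## 6 Discussion

Under Assumptions 1 to 3, a selection model applied to the completed outcome law makes the dropout propensity indispensable when $k=1$. This is a statement about uniform consistency. A fixed $\pi$ can still be learned by a universally consistent regression, but no sample size guarantees a small error without assumptions on $\pi$.

Besides modeling dropout well, there are two remedies. With groups of controls, one can choose a transport model from the class in Theorem 3(b). The linear tilt agrees with the exponential tilt to first order in $\gamma$ and needs only pairs.

Alternatively, one can leave Model 1 and transport completers and dropouts separately. This replaces $M_F(\pi)$ by $\pi m(F)+(1-\pi)m(TF)$, which is affine in $\pi$ and reproduces both separate analyses. It corresponds to a different causal assumption: given $X$, untreated trial patients would drop out at the same rate as external controls.

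We have not settled whether Theorem 3 holds without any of conditions 1 to 4. The remaining case has $k\ge2$, at least three outcome values, a dropout model other than the exponential tilt, and a non-analytic transport model.

## Appendix: Proofs

### A.1 Preliminaries

For laws $P_\pm$, numbers $t_\pm$ and any estimator $\widehat\tau$, integrating the triangle inequality against $\min(dP_+,dP_-)$ gives
$$
\mathbb E_+|\widehat\tau-t_+|+\mathbb E_-|\widehat\tau-t_-|\ \ge\ |t_+-t_-|\,\{1-\mathrm{TV}(P_+,P_-)\}. \tag{7}
$$

We also use a standard topological fact.

**Lemma 1.** *A continuous map $\Xi$ of a finite-dimensional probability simplex that sends each face into itself is onto.*

*Proof.* Fix a point $a$ of the simplex, and let $C_i=\{x:\Xi_i(x)\ge a_i\}$. If $x$ lies in the face with vertex set $A$, then $\sum_{i\in A}\Xi_i(x)=1\ge\sum_{i\in A}a_i$. So that face is covered by the closed sets $C_i$, $i\in A$. By the lemma of Knaster, Kuratowski and Mazurkiewicz (1929), closed sets with this covering property have a common point $x$. Then $\Xi(x)\ge a$ coordinatewise, and both vectors sum to one, so $\Xi(x)=a$. ∎

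### A.2 Proof of Theorem 1

If $T$ and $m$ are continuous, then $(F,u)\mapsto M_F(u)$ is continuous on the compact set $\mathcal P\times J$. Hence $F\mapsto M_F\in C(J)$ is continuous with compact range. It therefore suffices to work under the condition in the theorem's last sentence.

**Step 1: upper bound.** The best approximation of $f\in C(J)$ by polynomials of degree at most $k$ is unique, depends continuously on $f$, and has norm at most $2\|f\|_\infty$. Write the best approximation of $M_{F_x}$ as
$$
Q_x(u)=\sum_{j=0}^k\alpha_j(x)\binom kj u^j(1-u)^{k-j}.
$$
The coefficients $\alpha_j$ are then measurable and bounded. With $N_i$ the number of completers in external unit $i$, set
$$
\widehat\tau_0=\frac1{nP(S=1)}\sum_{i:S_i=0}q_S(X_i)\,\alpha_{N_i}(X_i).
$$
Its mean is $\mathbb E[Q_X\{\pi(X)\}\mid S=1]$, and its variance is $O(1/n)$ uniformly in $\pi$. This gives the upper bound.

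**Step 2: lower bound.** Put $\rho=\mathbb E\{\mathcal E_k(F_X)\mid S=1\}$ and fix $\eta>0$. Choose a finite measurable partition $(A_l)$ of the covariate space, and functions $f_l\in C(J)$, with $\|M_{F_x}-f_l\|_\infty\le\eta$ on $A_l$.

Let $\rho_l$ be the distance from $f_l$ to the polynomials of degree at most $k$. If $\rho_l>0$, the Hahn–Banach and Riesz theorems give a signed measure of total variation one that annihilates these polynomials and integrates $f_l$ to $\rho_l$. Doubling its positive and negative parts gives probability laws $\nu_l^\pm$ on $J$. They have the same first $k$ moments, and
$$
\int f_l\,d(\nu_l^+-\nu_l^-)=2\rho_l .
$$
If $\rho_l=0$, take any $\nu_l^+=\nu_l^-$.

Split each $A_l$ into finitely many cells of probability at most $\theta$, which is possible because $X$ is atomless. Under the prior $\pm$, let $\pi$ be constant on each cell, with independent values drawn from the corresponding $\nu_l^\pm$.

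Given $X=x$, the law of a unit is a polynomial of degree at most $k$ in $\pi(x)$. So, conditionally on $X_1,\dots,X_n$ lying in distinct cells, the data have the same law under both priors. The two mixtures are thus within total variation $n^2\theta$.

Let $t_\pm=\sum_lP(X\in A_l\mid S=1)\int f_l\,d\nu_l^\pm$. Then $t_+-t_-\ge2(\rho-\eta)$. Independence across cells gives $\mathbb E_\pm|\tau_0-t_\pm|\le\eta+C'\sqrt\theta$, with $C'$ free of $\theta$. By (7), for $\theta<n^{-2}$,
$$
\mathcal R_{n,k}\ge(\rho-\eta)(1-n^2\theta)-\eta-C'\sqrt\theta .
$$
Let $\theta\to0$ and then $\eta\to0$. ∎

### A.3 Proof of Theorem 2

Choose $G_0$ and a sign $\omega$ with $\omega B_S(G_0)>\lambda\operatorname{var}(G_0)$. Both sides are continuous and finitely supported laws are dense, so we may take $G_0$ finitely supported. Let $\Sigma$ be the simplex of laws on its support, and let $G^*$ maximize
$$
W=\omega B_S-\lambda\operatorname{var}
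$$
over $\Sigma$. Then $W(G^*)>0$. Since $W$ vanishes at point masses, $G^*$ is nondegenerate.

By Assumptions 1 and 2, the map $F\mapsto pF+(1-p)TF$ is continuous and sends each face of $\Sigma$ into itself. Lemma 1 gives $F\in\Sigma$ with $G^*=pF+(1-p)TF$. The map fixes point masses, so $F$ is nondegenerate, and $B_R(F)\ne0$ by Assumption 3.

Put $G_u=uF+(1-u)TF\in\Sigma$ for $u\in[0,1]$. The function $u\mapsto W(G_u)$ is maximal at $p$, so $D_tW(G_\cdot)\ge0$. The operator $D_t$ annihilates affine functions, and $B_S(G_u)-M_F(u)$ is affine. Also, $\operatorname{var}(G_u)$ is an affine function minus $\mu(G_u)^2$, where $\mu(G_u)$ has slope $-B_R(F)$. Hence
$$
0\le D_tW(G_\cdot)=\omega D_tM_F-\lambda t^2B_R(F)^2,
$$
which is (2).

For affine $Q$, we have $|D_\epsilon M_F|=|D_\epsilon(M_F-Q)|\le2\max_J|M_F-Q|$. So $\mathcal E_1(F)\ge\frac12\lambda\epsilon^2B_R(F)^2$, and Theorem 1 gives (3).

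For the linear tilt, $m=\mu+\gamma\operatorname{var}$, so $\Gamma(m)=|\gamma|$. Then $M_F(u)$ is an affine function minus $\gamma B_R(F)^2(u-p)^2$. The distance from $(u-p)^2$ to the affine functions on $J$ is $\epsilon^2/2$, which proves the last claim. ∎

### A.4 Proof of Corollary 1

Take a nonzero smooth function $\phi$, compactly supported in $(0,1)^d$, that is odd under $x_1\mapsto1-x_1$. Divide $[0,1]^d$ into $K=\lceil n^{2/(4\beta+d)}\rceil^d$ equal cubes. Let $\phi_j$ be $\phi$ rescaled to cube $j$, with unchanged height. For $\xi\in\{-1,1\}^K$, put
$$
\pi_\xi=p+a\sum_j\xi_j\phi_j,\qquad a=c_0K^{-\beta/d}.
$$
For small $c_0$, all these functions belong to the model.

By the symmetry of $\phi$, the difference $\tau_0(p)-\tau_0(\pi_\xi)$ equals $\int D_{a|\phi(x)|}M_F\,dx$ for every $\xi$. By (2), its absolute value is at least $\lambda B_R(F)^2a^2\|\phi\|_2^2$.

The likelihood ratio of one observation, relative to $\pi\equiv p$, is
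$$
L_\xi=1+\frac{(1-S)(R-p)\{\pi_\xi(X)-p\}}{p(1-p)}.
$$
Thus $\mathbb E(L_\xi L_{\xi'})=1+\zeta\sum_j\xi_j\xi_j'$, where $\zeta=(1-\pi_S)a^2\|\phi\|_2^2/\{Kp(1-p)\}$. The uniform mixture of the $n$-sample laws therefore satisfies
$$
1+\chi^2=\mathbb E_{\xi,\xi'}\Big(1+\zeta\sum_j\xi_j\xi'_j\Big)^n\le\cosh(n\zeta)^K\le\exp(Kn^2\zeta^2/2)\le\exp(Cc_0^4).
$$
For small $c_0$, the total variation distance is at most $1/2$. Now (7) gives a lower bound of order $a^2\asymp n^{-4\beta/(4\beta+d)}$. ∎

### A.5 Proof of Theorem 3

**Step 1: (b) implies (a) and (c).** Under (b), each $M_F$ is a polynomial of degree at most $k$, so Theorem 1 gives (a). For (c), use the unbiased estimator
$$
\{nP(S=1)\}^{-1}\sum_{i:S_i=0}q_S(X_i)\,h(Y_{i1},\dots,Y_{ik}),
$$
whose variance is uniformly $O(1/n)$.

**Step 2: reduction of "(a) implies (b)" to finite supports.** Assume (a). By Theorem 1,
$$
\text{every } M_F \text{ is a polynomial of degree at most } k \text{ on } J. \tag{8}
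$$
If $k=1$, Theorem 2 forces $B_S\equiv0$, which is (b).

For the other cases, fix distinct points $y_0,\dots,y_N$ with $N\ge1$, and identify measures on them with vectors $g$. Write $|g|=\sum_ig_i$ and $\Phi(g)=|g|^km(g/|g|)$. We show below that $m$ is a polynomial of degree at most $k$ on this simplex. Equivalently, $\Phi$ is a homogeneous polynomial of degree $k$.

Granting this, define the continuous function
$$
h(w_1,\dots,w_k)=\frac1{k!}\sum_{\emptyset\ne A\subset\{1,\dots,k\}}(-1)^{k-\#A}(\#A)^k\,m\Big(\frac1{\#A}\sum_{j\in A}\delta_{w_j}\Big).
$$
By the polarization identity, on each finite support $h$ is the symmetric $k$-linear form of $\Phi$ evaluated at $\delta_{w_1},\dots,\delta_{w_k}$. So $m(G)=\int h\,dG^{\otimes k}$ for finitely supported $G$, and by continuity for all $G$.

**Step 3: two outcome values.** By Lemma 1, every interior law has the form $pF+(1-p)TF$ with $F$ nondegenerate, and then $TF\ne F$. By (8), $m$ is a polynomial of degree at most $k$ near that law. The interior is connected, so this is a single polynomial, and continuity extends the identity to the endpoints.

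**Step 4: exponential dropout tilt.** Let $T$ have parameter $r\ne0$, and put $z_i=e^{ry_i}$. These numbers are positive and distinct. Fix $g^0$ with positive entries. By the intermediate value theorem, there is $a>0$ with
$$
\sum_ig_i^0\,\frac a{a+z_i}=p\,|g^0| .
$$
Let $U\subset(0,\infty)$ be an open interval containing $a$, and choose distinct $a_1,\dots,a_N\in U$. For $t\in U^N$, define
$$
g_i(t)=g_i^0\prod_{j=1}^N\frac{z_i+t_j}{z_i+a_j},\qquad \Psi(t)=\Phi\{g(t)\}.
$$

Fix $j$ and put $f_i=g_i(t)/(z_i+t_j)$, which does not depend on $t_j$. With $F=f/|f|$,
$$
\frac{g(t)}{|g(t)|}=uF+(1-u)TF,\qquad u=\frac{t_j|f|}{|g(t)|}.
$$
The weight $u$ is continuous in $(t,a_1,\dots,a_N)$, and equals $p$ when all these variables equal $a$. Taking $U$ small therefore ensures that $u\in J$ for all $t\in U^N$ and all $j$. Both $|g(t)|$ and $u|g(t)|$ are affine in $t_j$. By (8), $\Psi(t)=|g(t)|^kM_F(u)$ is thus a polynomial of degree at most $k$ in $t_j$.

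Lagrange interpolation in each variable shows that $\Psi$ is a polynomial on $U^N$. It is symmetric by construction. A symmetric polynomial of degree at most $k$ in each variable has *total* degree at most $k$ in the elementary symmetric polynomials $e_1,\dots,e_N$. Indeed, the products $\prod_le_l^{n_l}$ have distinct lexicographic leading monomials, in which $t_1$ has degree $\sum_ln_l$. So $\Psi=Q(e_1,\dots,e_N)$ with $\deg Q\le k$.

For any $g$, let $P_g(z)=c_0z^N+\dots+c_N$ be the polynomial of degree at most $N$ with
$$
P_g(z_i)=\frac{g_i}{g_i^0}\prod_j(z_i+a_j),\qquad i=0,\dots,N.
$$
Its coefficients are linear in $g$, and $P_{g^0}(z)=\prod_j(z+a_j)$ has simple real roots. For $g$ near $g^0$, we therefore have $P_g(z)=c_0\prod_j(z+t_j)$ with $c_0>0$ and $t\in U^N$. This means that $g=c_0\,g(t)$, and so
$$
\Phi(g)=c_0^k\,Q(c_1/c_0,\dots,c_N/c_0).
$$
The right side is a homogeneous polynomial of degree $k$ in $g$. Since $g^0$ was arbitrary and the open orthant is connected, $\Phi$ is a single such polynomial there. Continuity extends this to the boundary.

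**Step 5: analytic transport model.** Represent a law by its masses $x=(x_1,\dots,x_N)$ at $y_1,\dots,y_N$, so that $\delta_{y_0}$ is the origin. Put $v(x)=Tx-x$.

The function $u\mapsto m\{x+uv(x)\}$ is analytic near $[0,1]$. By (8), it is a polynomial of degree at most $k$ on a subinterval, and hence throughout. Differentiating at $u=0$ gives
$$
\nabla^jm(x)[v(x),\dots,v(x)]=0\qquad\text{for all }j>k. \tag{9}
$$

Let $\Sigma'$ be the probability simplex in $\mathbb R^N$, and let $0<\eta<1$. For $b\in\Sigma'$, the law $\eta b$ is nondegenerate, so $v(\eta b)\ne0$. By Assumption 2, $v_i(\eta b)=0$ whenever $b_i=0$. Hence
$$
b\mapsto\frac{(|v_1(\eta b)|,\dots,|v_N(\eta b)|)}{\|v(\eta b)\|_1}
$$
is a continuous map of $\Sigma'$ that sends each face into itself. By Lemma 1, it is onto.

Fix $a\in\Sigma'$. For each $\eta$, some $v(\eta b)$ is thus a positive multiple of $(\xi_1a_1,\dots,\xi_Na_N)$ for a sign vector $\xi$. One sign vector occurs along a sequence $\eta\to0$. Fix $j>k$ and write $H_j(w)=\nabla^jm(0)[w,\dots,w]$. Normalizing $v$ and passing to the limit in (9) gives $H_j(\xi_1a_1,\dots,\xi_Na_N)=0$.

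The homogeneous polynomial
$$
\prod_{\xi\in\{-1,1\}^N}H_j(\xi_1a_1,\dots,\xi_Na_N)
$$
therefore vanishes on $\Sigma'$, hence on the positive orthant, and hence identically. One factor must be the zero polynomial, so $H_j\equiv0$. The Taylor series of $m$ at the origin thus stops at degree $k$. By analytic continuation, $m$ equals that polynomial on the whole simplex.

**Step 6: (c) implies (b).** Let $T_1$ be the exponential tilt with parameter $1$, and fix $F$. In the experiment of (c), consider the submodel
$$
G_x=\pi(x)F+\{1-\pi(x)\}T_1F,\qquad \pi(x)\in J.
$$
The law $G_x^{\otimes k}$ of an external unit's outcomes is a polynomial of degree at most $k$ in $\pi(x)$. This is the only property of the conditional likelihood used in Step 2 of Section A.2, so that lower bound applies. Hence (c) implies (8) for the pair $(T_1,m)$, and Steps 2 and 4 give (b). ∎

### A.6 Proof of Theorem 4

Substitution in (1) gives
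$$
M_F(u)=m(F)+\Delta\,\frac{\kappa(1-u)}{\ell(u)},\qquad M_F(u)-M_F(u')=\frac{\Delta\kappa\,(u'-u)}{\ell(u)\ell(u')}. \tag{10}
$$
If $\kappa=1$, then $M_F$ is affine and both sides of (4) vanish. Otherwise, map $J$ affinely onto $[-1,1]$ so that $\ell$ is proportional to $a-w$, where $w\in[-1,1]$ and $a>1$. Then $\log\{(a+1)/(a-1)\}=|\log(\ell_+/\ell_-)|$, and $M_F$ is a constant plus a multiple of $1/(a-w)$.

Chebyshev's formula (Achieser, 1956, Chapter II) states that
$$
\min_{\deg Q\le k}\ \max_{|w|\le1}\Big|\frac1{a-w}-Q(w)\Big|=\frac{(a-\sqrt{a^2-1})^k}{a^2-1}.
$$
Here $1/(a^2-1)$ is half the oscillation of $1/(a-w)$, and
$$
a-\sqrt{a^2-1}=\tanh\Big(\frac14\log\frac{a+1}{a-1}\Big).
$$
By (10), half the oscillation of $M_F$ on $J$ is $|\Delta|\kappa\epsilon/(\ell_+\ell_-)$. This proves (4).

In the GZY model, let $K(t)=\log\int e^{ty}\,dF$. Then
$$
\log\kappa=\int_0^r\!\!\int_0^sK''(u+w)\,dw\,du,\qquad \Delta=\int_0^rK''(s+u)\,du .
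$$
The function $K''$ is positive if $F$ is nondegenerate and zero otherwise, which gives the positivity claim.

For Gaussian $F_x$, we get $\kappa=e^{\sigma^2rs}$ and $\Delta=\sigma^2r$. The functions $M_{F_x}$ differ from a fixed function by the bounded constants $\mu_0(x)$, so Theorem 1 applies. For $J=[0,1]$ we have $\epsilon=1/2$, $\ell_+=1$ and $\ell_-=\kappa$, and (5) follows. ∎

### A.7 Proof of Proposition 1

Let $c(t)=\int e^{ty}\,dF$ and $b(t)=\int ye^{ty}\,dF$. Then $M_F=\mathsf d/\mathsf e$, where
$$
\mathsf d(u)=u\,b(s)c(r)+(1-u)\,b(r+s),\qquad \mathsf e(u)=u\,c(s)c(r)+(1-u)\,c(r+s).
$$
With $n_1=\sum_iS_i$, the control component of the GZY estimator is
$$
\widehat\tau_0=M_F(\widehat\pi)+\frac1{n_1}\sum_{i:S_i=0}q_S(X_i)\left[(R_i-\widehat\pi)M_F'(\widehat\pi)+R_i\,\frac{w_1(Y_i)-M_F(\widehat\pi)\,w_2(Y_i)}{\mathsf e(\widehat\pi)}\right].
$$
Here $w_1$ and $w_2$ are their functions $m_3$ and $m_4$. With $\widehat q=(1-\widehat\pi)/\widehat\pi$,
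$$
\begin{aligned}
w_1(y)&=b(s)e^{ry}+c(r)\{ye^{sy}-b(s)\}+\widehat q\,ye^{(r+s)y},\\
w_2(y)&=c(s)e^{ry}+c(r)\{e^{sy}-c(s)\}+\widehat q\,e^{(r+s)y}.
\end{aligned}
$$
Their means under $F$ are $\mathsf d(\widehat\pi)/\widehat\pi$ and $\mathsf e(\widehat\pi)/\widehat\pi$, so the second term in the bracket has conditional mean zero. All summands are uniformly bounded. Hence
$$
\widehat\tau_0-\tau_0=M_F(\widehat\pi)+(\pi-\widehat\pi)M_F'(\widehat\pi)-M_F(\pi)+O_P(n^{-1/2}).
$$
Now use (10), together with $M_F'(u)=-\Delta\kappa/\ell(u)^2$ and $\ell(\pi)-\ell(\widehat\pi)=(\kappa-1)(\widehat\pi-\pi)$, to obtain (6). ∎
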